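# A SHORT PROOF OF THE SIMULATION EFFORT REQUIREMENT FOR MULTINOMIAL RANDOM PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the random perturbation estimator of Lam and Qian (2019) for the input variance of a stochastic simulation. Their main theorem states that, under smoothness and moment assumptions and with a suitably growing resample size, any simulation budget of larger order than $\sqrt n$ yields consistency, where $n$ is the data size. We give a short, self-contained proof under their assumptions and over their entire range of parameters. It replaces their asymptotic expansion of the mean square error with one elementary inequality for a quadratic form. As a separate application of the same inequality, we recover that expansion and the optimal budget allocation when the simulation noise has positive variance.

## 1 INTRODUCTION

A simulation whose input distribution is estimated from data inherits the sampling error of those data. The resulting share of the output variance, called the input variance, is usually estimated by the bootstrap or the delta method (e.g., Cheng and Holland 1997). Either way it must be separated from the Monte Carlo noise, and one would like to know how many simulation runs this takes. For the bootstrap, Lam and Qian (2022) show that subsampling makes the order of the required effort independent of the data size $n$. For the nonparametric delta method, Lam and Qian (2019) propose a multinomial random perturbation. Their Theorem 4, the subject of this paper, says that $\omega(\sqrt n)$ runs suffice even though the gradient involved has $n$ coordinates.

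Lam and Qian (2019) deduce this theorem from the consistency of an idealized estimator (their Theorem 1) and the exact leading term of the Monte Carlo error (their Lemma 2). Their proceedings paper prints no proof of these two results, and we know of none elsewhere. That route is therefore our point of comparison.

Two other lines of work are close. The first concerns the infinitesimal jackknife for bagging (Efron 2014), which can be read as a regression on the resampling counts (Peng et al. 2021). Wager et al. (2014) approximate its Monte Carlo error using an approximate independence argument. The second estimates the squared length of a high-dimensional mean by averaging inner products of distinct observations (Bai and Saranadasa 1996; Chen and Qin 2010). In regression, such statistics estimate the explained variance from a sample whose size is of the order of the square root of the dimension (Dicker 2014; Kong and Valiant 2018). We borrow both viewpoints. The regression results do not give the theorem, however. Dicker's design is Gaussian, and the error bound of Kong and Valiant is proportional to a fourth-moment constant of the design, which is at least $n/(2s)$ for resamples of size $s$. The case of interest is when $s$ grows very slowly.

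In this paper we prove the theorem directly. Two observations keep the argument short. First, the covariance matrix that governs the Monte Carlo error can be bounded by testing it against itself. A single Cauchy–Schwarz step then handles all dependence between the simulation output and the counts, so no joint moment of the two has to be expanded. Second, the estimator is a quadratic polynomial in the value at which the outputs are centered. Centering at the random grand mean thus reduces to centering at three fixed values. Beyond elementary inequalities, the proof uses only the law of large numbers.

Section 2 states the theorem and Section 3 contains its whole proof. Section 4, which that proof does not need, treats the optimal allocation.

## 2 SETTING AND STATEMENT OF THE RESULT

Let $X_1,\ldots,X_n$ be i.i.d. from $F$, with empirical distribution $\widehat F$. Let $\psi$ be a performance measure that can be simulated without bias. Its influence function at an input distribution $G$ is denoted $IF(\cdot\,;G)$ and has mean zero under $G$. The target is $\sigma^2=E[IF(X_1;F)^2]$.

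Algorithm 1 of Lam and Qian (2019) has integer parameters $B\ge2$, $R\ge1$ and $1\le s\le n$. Independently for $b=1,\ldots,B$, it draws $s$ indices uniformly with replacement from $\{1,\ldots,n\}$ and records the count $N_i^b$ of each index $i$. It then averages $R$ independent runs driven by $s^{-1}\sum_iN_i^b\delta_{X_i}$ to get $\bar\psi^b$. With $\bar{\bar\psi}=B^{-1}\sum_b\bar\psi^b$, the output is

$$\hat\sigma_s^2=\frac1{B(B-1)}\sum_{b\ne c}(\bar\psi^b-\bar{\bar\psi})(\bar\psi^c-\bar{\bar\psi})\,\frac1n\sum_{i=1}^n(nN_i^b-s)(nN_i^c-s).\tag{1}$$

We write $E_*$, $Var_*$ and $Cov_*$ for moments given the data, and $\widehat F_s^*$ for a generic resampled distribution. The variances of one run driven by $F$, $\widehat F$ and $\widehat F_s^*$ are $\tau^2<\infty$, $\hat\tau^2$ and $\hat\tau^{*2}$. Limits are taken as $n\to\infty$, with $B,R,s$ depending on $n$, and $x=\omega(y)$ means $x/y\to\infty$. The assumptions are those of Lam and Qian (2019).

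**Assumption 1** (Smoothness at $F$) We have $\sigma^2>0$, $E[IF(X_1;F)^4]<\infty$, and $\psi(\widehat F)=\psi(F)+\int IF(x;F)\,d(\widehat F-F)(x)+\varepsilon$ with $E[\varepsilon^2]=o(1/n)$.

**Assumption 2** (Smoothness at $\widehat F$) We have $E[(IF(X_1;\widehat F)-IF(X_1;F))^4]\to0$, and

$$\psi(\widehat F_s^*)=\psi(\widehat F)+\int IF(x;\widehat F)\,d(\widehat F_s^*-\widehat F)(x)+\varepsilon^*,\qquad E_*[(\varepsilon^*-E_*\varepsilon^*)^4]=o_p(s^{-3}).$$

**Assumption 3** (Simulation variance) As $n,s\to\infty$, $\hat\tau^2-\tau^2=o_p(1)$ and $E_*[(\hat\tau^{*2}-\hat\tau^2)^2]=o_p(1)$.

The result to be proved is:

**Theorem 1** (Simulation effort; Theorem 4 of Lam and Qian 2019) Suppose that Assumptions 1–3 hold and

$$B=\omega(\sqrt n),\qquad BR=\omega(s\sqrt n),\qquad s=\omega(1).\tag{2}$$

Then $\hat\sigma_s^2\to\sigma^2$ in probability. In particular, the minimum total budget $N=BR$ that these conditions require is $N=\omega(\sqrt n)$: they can be met with budget $N$ if and only if $N/\sqrt n\to\infty$.

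Below, $|\cdot|$ is the Euclidean norm, $\|A\|=\operatorname{tr}(A^\top A)^{1/2}$ is the Frobenius norm of a matrix, and $\|V\|_p=(E_*|V|^p)^{1/p}$ for a random variable $V$. By the conditional Markov inequality, an $O_p$ or $o_p$ bound on $\|V\|_2$ gives the same bound on $V$. Assumption 3 makes $E_*\hat\tau^{*2}$ finite with probability tending to one, and we work on that event.

## 3 ANALYSIS OF THE MULTINOMIAL PERTURBATION

### 3.1 A Quadratic Form in the Resampling Counts

Let $K_1,\ldots,K_s$ be the indices of one resample and $N_1,\ldots,N_n$ its counts. With $e_i$ the coordinate vectors of $\mathbb R^n$ and $\mathbf 1$ their sum, put

$$\xi_j=\sqrt n\Big(e_{K_j}-\frac{\mathbf 1}{n}\Big),\qquad Z=\frac1{\sqrt s}\sum_{j=1}^s\xi_j=\Big(\frac{nN_i-s}{\sqrt{ns}}\Big)_{i=1}^n.$$

The $\xi_j$ are i.i.d. with mean zero, and $|\xi_j|^2=n-1$. Both $\xi_j$ and $Z$ have covariance matrix $P=I-\mathbf 1\mathbf 1^\top/n$, an orthogonal projection of rank $n-1$. We need one second-moment computation of a standard kind.

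**Lemma 1** For every symmetric $n\times n$ matrix $A$ that is fixed given the data,

$$Var_*(Z^\top AZ)\le\Big(\frac{n-1}s+2\Big)\|A\|^2\qquad\text{and}\qquad\|Z^\top AZ\|_2\le\sqrt{2n}\,\|A\|.$$

*Proof.* Write

$$Z^\top AZ=\frac1s\sum_j\xi_j^\top A\xi_j+\frac2s\sum_{j<k}\xi_j^\top A\xi_k.$$

All the summands are uncorrelated. Indeed, those in the first sum are independent, and each one in the second sum has mean zero and is linear in some $\xi_j$ that is absent from any other given summand. Since $E_*|A\xi_1|^2=\operatorname{tr}(APA)\le\|A\|^2$, we have

$$E_*[(\xi_1^\top A\xi_1)^2]\le(n-1)\|A\|^2,\qquad E_*[(\xi_2^\top A\xi_1)^2]=E_*|PA\xi_1|^2\le\|A\|^2.$$

Adding the variances gives the first claim. For the second, add the squared mean $(\operatorname{tr}PA)^2\le(n-1)\|A\|^2$ and use $s\ge1$. ∎

### 3.2 Monte Carlo Error under a Fixed Centering

The next bound allows arbitrary dependence between a response $W$ and the counts.

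**Lemma 2** Given the data, let $(W_b,Z_b)$, $b=1,\ldots,B$, be independent copies of $(W,Z)$, where $W$ is real and square integrable. Put $\mu=E_*[WZ]$, $\kappa=\|E_*[W^2\mid Z]\|_2$ and $\delta=\kappa\sqrt{2n}/B$. Then

$$U=\frac1{B(B-1)}\sum_{b\ne c}W_bW_c\,Z_b^\top Z_c\qquad\text{satisfies}\qquad E_*[(U-|\mu|^2)^2]\le4|\mu|^2\delta+4\delta^2.$$

*Proof.* The vectors $D_b=W_bZ_b-\mu$ are independent and centered, with covariance matrix $\Sigma=E_*[W^2ZZ^\top]-\mu\mu^\top$. Expanding $U$ gives the decomposition of Hoeffding (1948),

$$U-|\mu|^2=\frac2B\sum_b\mu^\top D_b+\frac2{B(B-1)}\sum_{b<c}D_b^\top D_c.$$

The summands are centered, and are uncorrelated for the same reason as in Lemma 1. As $E_*[(D_1^\top D_2)^2]=\|\Sigma\|^2$, we obtain the familiar identity

$$E_*[(U-|\mu|^2)^2]=\frac{4\,\mu^\top\Sigma\mu}B+\frac{2\,\|\Sigma\|^2}{B(B-1)}.\tag{3}$$

Now test $\Sigma$ against itself. Condition on $Z$, then apply Cauchy–Schwarz and Lemma 1 with $A=\Sigma$:

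$$\|\Sigma\|^2=E_*[W^2\,Z^\top\Sigma Z]-\mu^\top\Sigma\mu\le\kappa\,\|Z^\top\Sigma Z\|_2\le\kappa\sqrt{2n}\,\|\Sigma\|.\tag{4}$$

Hence $\|\Sigma\|\le B\delta$. Insert this in (3), using $\mu^\top\Sigma\mu\le|\mu|^2\|\Sigma\|$ and $B-1\ge B/2$. ∎

### 3.3 Proof of Theorem 1

Let $Y_b=\sqrt s\,(\bar\psi^b-E_*\bar\psi^b)$, and let $Z_b$ be the vector $Z$ of the $b$-th resample. Write $(Y,Z)$ for a generic pair, and set

$$\mu=E_*[YZ],\qquad v=E_*[Y^2\mid Z],\qquad\lambda=1+s/R.$$

The first two conditions in (2) say precisely that $\lambda\sqrt n/B\to0$.

*Step 1: the sizes of $\mu$ and $v$.* By exchangeability and Assumption 2, $n^{-1}\sum_i(IF(X_i;\widehat F)-IF(X_i;F))^4$ tends to zero in mean. Minkowski's inequality and the law of large numbers then give

$$m_k:=\frac1n\sum_{i=1}^nIF(X_i;\widehat F)^k=E[IF(X_1;F)^k]+o_p(1),\qquad k=2,4.$$

Let $a$ be the vector with entries $IF(X_i;\widehat F)/\sqrt n$, so that $Pa=a$ and $|a|^2=m_2$. By Assumption 2, $E_*[Y\mid Z]=L+\eta$, where

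$$L=a^\top Z=\frac1{\sqrt s}\sum_{j=1}^sIF(X_{K_j};\widehat F),\qquad\eta=\sqrt s\,(\varepsilon^*-E_*\varepsilon^*).$$

The fourth-moment formula for a sum of centered i.i.d. variables and Assumption 2 give, respectively,

$$\|L\|_4^4=\frac{m_4}s+3\Big(1-\frac1s\Big)m_2^2=O_p(1),\qquad\|\eta\|_4^4=o_p(1/s).\tag{5}$$

Since $E_*[LZ]=Pa=a$, we have $\mu=a+d$ with $d=E_*[\eta Z]$. Moreover $|d|^2=E_*[\eta\,d^\top Z]\le\|\eta\|_2|d|$, so $|d|=o_p(1)$ and

$$|\mu|^2=\sigma^2+o_p(1).\tag{6}$$

Next, $v=(L+\eta)^2+(s/R)\hat\tau^{*2}$. By (5) and Assumption 3,

$$\|v\|_2\le(\|L\|_4+\|\eta\|_4)^2+\frac sR\|\hat\tau^{*2}\|_2=O_p(\lambda).\tag{7}$$

*Step 2: fixed centering.* For real $t$, define

$$q(t)=\frac1{B(B-1)}\sum_{b\ne c}(Y_b-t\sqrt\lambda)(Y_c-t\sqrt\lambda)\,Z_b^\top Z_c-|\mu|^2.$$

Fix $t$ and apply Lemma 2 to $W=Y-t\sqrt\lambda$. Because $E_*Z=0$, the vector $E_*[WZ]$ equals $\mu$ for every $t$. By (7), $\kappa\le2\|v\|_2+2t^2\lambda=O_p(\lambda)$, so $\delta=O_p(\lambda\sqrt n/B)=o_p(1)$. With (6), this shows that $q(t)=o_p(1)$ for each fixed $t$.

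*Step 3: centering at the grand mean.* Let $T=(B\sqrt\lambda)^{-1}\sum_bY_b$. Definition (1) reads $\hat\sigma_s^2=|\mu|^2+q(T)$, and (7) gives

$$E_*[T^2]=\frac{E_*v}{\lambda B}=O_p(1/B).\tag{8}$$

Since $q$ is a polynomial of degree at most two,

$$q(T)=q(0)+\frac{q(1)-q(-1)}2\,T+\frac{q(1)-2q(0)+q(-1)}2\,T^2.\tag{9}$$

This is $o_p(1)$ by Step 2 and (8). Hence $\hat\sigma_s^2\to\sigma^2$ in probability, by (6).

Finally, (2) clearly forces $N=\omega(\sqrt n)$. Conversely, if $N=\omega(\sqrt n)$, then $B=N$, $R=1$ and $s=\min\{n,\lceil(N/\sqrt n)^{1/2}\rceil\}$ satisfy (2). ∎

The idealized estimator of Lam and Qian (2019) is

$$\sigma_s^2:=\frac1n\sum_{i=1}^nCov_*\big(\psi(\widehat F_s^*),\,nN_i-s\big)^2=|\mu|^2,$$

so (6) also proves their Theorem 1. The argument uses less than was assumed. From Assumption 1 it needs only the fourth moment. In Assumption 2, the rate $o_p(s^{-2})$ would suffice in place of $o_p(s^{-3})$. Assumption 3 enters only through $\|\hat\tau^{*2}\|_2=O_p(1)$.

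## 4 MEAN SQUARE ERROR AND BUDGET ALLOCATION

The proof above avoided the leading constants of the error. They too follow from Lemma 1, provided the simulation noise is nondegenerate.

**Theorem 2** (Leading error and allocation; Lemma 2 and Theorem 3 of Lam and Qian 2019, for $\tau^2>0$) Suppose that Assumptions 1–3 hold, $\tau^2>0$, and $B,s\to\infty$. Put $\gamma=s\tau^2/R$ and

$$\rho^2=\frac{2n(\sigma^2+\gamma)^2}{B^2}+\frac{4\sigma^2(2\sigma^2+\gamma)}B.$$

Then $\hat\sigma_s^2=\sigma_s^2+\mathcal E+o_p(\rho)$, where $E[\mathcal E]=0$ and $E[\mathcal E^2]=\rho^2$. For given $s$ and $N=BR$, the quantity $\rho^2$ is smallest at $B=N$, $R=1$.

*Proof.* We keep the notation of Section 3.3. Relations (5)–(9) did not use the first two conditions in (2). Since $\sigma^2,\tau^2>0$, the quantity $\sigma^2+\gamma$ has the same order as $\lambda$. By (5) and Assumption 3,

$$\|v-L^2-\gamma\|_2=o_p(\lambda).\tag{10}$$

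We evaluate the two terms of (3) for $W=Y$.

First, $\Sigma=(E_*v)P+A-\mu\mu^\top$ with $A=E_*[(v-E_*v)ZZ^\top]$. The variance bound in Lemma 1 gives

$$\|A\|^2=Cov_*(v,Z^\top AZ)\le\|v\|_2\sqrt{n/s+2}\;\|A\|,$$

so $\|A\|=o_p(\lambda\sqrt n)$. By (6) and (10), it follows that $\|\Sigma\|=\sqrt n\,(\sigma^2+\gamma+o_p(\lambda))$.

Second, $\eta$ is centered and symmetric in $K_1,\ldots,K_s$. Thus $d=\sqrt s\,E_*[\eta\xi_1]$ has entries $\sqrt{s/n}\,E_*[\eta\mid K_1=i]$, and $d^\top\xi_1=\sqrt s\,E_*[\eta\mid K_1]$. The fourth-moment formula, Jensen's inequality and (5) yield

$$\|\mu^\top Z-L\|_4^4=\|d^\top Z\|_4^4\le s\|\eta\|_4^4+3|d|^4=o_p(1).$$

By (5), $E_*[L^4]=3\sigma^4+o_p(1)$. Together with (10), this gives

$$\mu^\top\Sigma\mu=E_*[v(\mu^\top Z)^2]-|\mu|^4=E_*[L^4+\gamma L^2]-\sigma^4+o_p(\lambda)=\sigma^2(2\sigma^2+\gamma)+o_p(\lambda).$$

Hence $\|q(0)\|_2=\rho(1+o_p(1))$ by (3). Also $E_*q(0)=0$.

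For $W=Y\pm\sqrt\lambda$, the corresponding covariance matrix satisfies $\mu^\top\Sigma\mu\le\kappa\|\mu^\top Z\|_4^2=O_p(\lambda)$, and $\|\Sigma\|=O_p(\lambda\sqrt n)$ by (4). So $q(\pm1)=O_p(\rho)$ by (3), and (8)–(9) give $\hat\sigma_s^2-\sigma_s^2=q(0)+o_p(\rho)$. Take $\mathcal E=\rho\,q(0)/\|q(0)\|_2$ when $0<\|q(0)\|_2<\infty$. On the complementary event, whose probability vanishes, take $\mathcal E=\pm\rho$ with an independent fair sign. This proves the expansion.

Lastly, $\gamma/B=s\tau^2/N$, so $\rho^2$ decreases in $B$ when $s$ and $N$ are fixed. ∎

In the setting of Theorem 2, $\rho^2$ has the order of $n\lambda^2/B^2+\lambda/B$. The leading mean square error therefore vanishes exactly when the first two conditions in (2) hold. This is the sense in which Lam and Qian (2019) call the budget $\omega(\sqrt n)$ required. It is not a lower bound for other estimators.

## 5 CONCLUSION

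We have proved the simulation effort theorem for multinomial random perturbation under its original assumptions, for the estimator exactly as it is computed. A second-moment bound for a quadratic form, applied to the covariance matrix itself, controls the Monte Carlo error through the single ratio $(1+s/R)\sqrt n/B$. Interpolation at three points accounts for the grand mean. Lemma 2 uses the law of the perturbation only through the second inequality of Lemma 1, so checking that inequality is a natural first step toward treating other perturbation schemes.
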